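# Kinetic Split Gibbs without the RED Conditions: Sharp Convergence Rates and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** RED-KLwSGS (Nguyen and Nguyen, 2026) samples imaging posteriors by alternating an exact draw of the data variable with one kinetic Langevin step driven by a denoiser. Its known Wasserstein-2 guarantee requires a Gaussian likelihood and a denoiser with symmetric Jacobian. In the worst case it is no better than $\tilde O(\kappa^3d/\varepsilon^2)$ iterations. We prove the bound $\tilde O(\kappa\sqrt d/\varepsilon)$ for the same algorithm, for every contractive denoiser and every log-concave likelihood. No constant step size, friction and mass improves on this bound, including its logarithm. The proof also covers Joint-RED-KLwSGS, and a randomized variant that needs $\tilde O(\kappa d^{1/3}\varepsilon^{-2/3})$ denoiser calls. Without symmetry, we show that every algorithm needs $\Omega(\kappa)$ calls in high dimension, and $\Omega(d^{1/6})$ calls even when $\kappa=6$. The recent accelerated and subpolynomial samplers for gradient fields therefore have no counterpart for general denoisers.

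## 1 Introduction

Many imaging tasks seek an image $x\in\mathbb R^d$ from a measurement $y=Ax+n$, where $n$ is Gaussian noise with precision $\Omega$. The Bayesian approach leads to the posterior
$$\pi(x)\propto\exp[-f(x)-\beta g(x)],\qquad f(x)=\tfrac12(Ax-y)^\top\Omega(Ax-y).$$
Regularization by denoising (RED) accesses the prior through the residual $R(z)=z-D(z)$ of a denoiser $D$. Under the RED conditions, $R=\nabla g$. Split Gibbs sampling (SGS) replaces $\pi$ by
$$\pi_\rho(x,z)\propto\exp\Big[-f(x)-\beta g(z)-\frac{|x-z|^2}{2\rho^2}\Big].$$

Nguyen and Nguyen (2026) proposed RED-KLwSGS, which draws $x$ exactly and moves $z$ by one kinetic Langevin step of size $h$. They assume $m_gI\preceq\nabla^2g\preceq M_gI$. For a Wasserstein-2 accuracy $\delta$, write
$$m=\beta m_g,\qquad L=\beta M_g+\rho^{-2},\qquad \kappa=L/m,\qquad \varepsilon=\delta\sqrt m .$$
They bound the bias by $\sqrt{C_{\rm bias}h}$, and their main theorem gives $\tilde O(\kappa C_{\rm bias}/\delta^2)$ iterations. In their proof, $C_{\rm bias}$ is at least $\kappa^2$ times a second moment of the chain, which can be of order $d/m$. The worst-case guarantee is thus at best $\tilde O(\kappa^3d/\varepsilon^2)$.

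That work does not determine the true rate. It also leaves three extensions open: weaker conditions on the denoiser, non-Gaussian likelihoods, and the variant with momentum in both variables. This paper makes the following contributions.

- We prove that RED-KLwSGS has **bias $O(h\sqrt{d/m})$** and needs $\tilde O(\kappa\sqrt d/\varepsilon)$ iterations. We give a **matching lower bound for every constant tuning**.
- The upper bound holds **without the RED conditions** and for every convex $f$. It extends to **Joint-RED-KLwSGS**.
- We introduce **Rand-RED-KLwSGS**, which uses one denoiser call per iteration and needs $\tilde O(\kappa d^{1/3}\varepsilon^{-2/3})$ iterations.
- We prove **lower bounds for all randomized adaptive algorithms** with a general contractive denoiser. Linear dependence on $\kappa$ and polynomial dependence on $d$ are both unavoidable.

## 2 Related Work

We first discuss the role of symmetry in RED. We then review guarantees for kinetic Langevin samplers and for general log-concave sampling.

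### 2.1 RED and split Gibbs sampling

RED is due to Romano et al. (2017) and SGS to Vono et al. (2019). Faye et al. (2024) combined them with an overdamped Langevin step, giving RED-LwSGS. The identity $R=\nabla g$ forces the Jacobian of $D$ to be symmetric, and Reehorst and Schniter (2019) showed that common denoisers violate this. Without symmetry, the sampler approximates the stationary law of a diffusion whose force has no potential. Laumont et al. (2022) studied overdamped chains driven by such denoisers.

### 2.2 Kinetic Langevin samplers

For an Euler-type scheme with exact gradients, Cheng et al. (2018) proved the bound $\tilde O(\kappa^2\sqrt d/\varepsilon)$. Dalalyan and Riou-Durand (2020) reduced $\kappa^2$ to $\kappa^{3/2}$.

Two recent works are closest to our main theorem. Paulin and Whalley (2026) obtained $O(h)$ bias for a stochastic gradient kinetic scheme by merging the gradient noise with the Gaussian noise. We borrow this idea in Lemma C.1. Pedrotti and Whalley (2026) obtained $\tilde O(\kappa\sqrt d/\varepsilon)$ for the overdamped scheme. Both treat gradient forces. To our knowledge, the bound $\tilde O(\kappa\sqrt d/\varepsilon)$ is new for an Euler-type kinetic scheme even in that case.

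We use the quadratic Lyapunov function of Cheng et al. The gain in $\kappa$ comes from viewing discretization as a displacement of the point where the force is evaluated. Cocoercivity absorbs such a displacement, by an inequality familiar from variational inequalities (Zhu and Marcotte, 1996).

### 2.3 General samplers and lower bounds

For gradient forces, other algorithms are asymptotically faster than those studied here. Randomized midpoint methods reach $d^{1/3}$ (Shen and Lee, 2019; Altschuler et al., 2026). Chen et al. (2026a) reach $\tilde O(\kappa^{2/3}d^{1/3})$, and Chen et al. (2026b) reach $\tilde O(\kappa^{1/2}d^{1/4})$ from a warm start. OpenAI (2026) showed that $d^{o(1)}$ queries suffice at condition number 2, and Guo et al. (2026) extended this to all condition numbers and accuracies. Theorem 4.2 shows that neither $o(\kappa)$ nor $d^{o(1)}$ survives the loss of symmetry.

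For well-conditioned gradient forces, Zhou and Suzuki (2026) proved a lower bound $\exp(\Omega(\log^{1/3}d))$. Cao et al. (2021) proved a polynomial lower bound for pathwise approximation of kinetic Langevin dynamics. Their result does not constrain algorithms that only need the correct output law.

**Table 1.** Force evaluations, up to logarithmic factors. The bound of Guo et al. is in total variation.

| Method | Force | Evaluations |
|---|---|---|
| RED-KLwSGS (Nguyen and Nguyen) | gradient | $\kappa^3d\,\varepsilon^{-2}$ at best |
| Kinetic Euler (Dalalyan and Riou-Durand) | gradient | $\kappa^{3/2}d^{1/2}\varepsilon^{-1}$ |
| Randomized midpoint (Shen and Lee) | gradient | $\kappa d^{1/3}\varepsilon^{-2/3}+\kappa^{7/6}d^{1/6}\varepsilon^{-1/3}$ |
| Proximal sampler (Guo et al.) | gradient | $\kappa(\kappa d/\varepsilon)^{o(1)}$ |
| **RED-KLwSGS (Theorems 3.4, 4.1)** | general | $\kappa d^{1/2}\varepsilon^{-1}$, sharp |
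| **Rand-RED-KLwSGS (Theorem 3.7)** | general | $\kappa d^{1/3}\varepsilon^{-2/3}$ |
| **Any algorithm (Theorem 4.2)** | general | $\Omega(\kappa)$ and $\Omega(d^{1/6})$ |

## 3 Proposed Methods

### 3.1 RED-KLwSGS with a general denoiser

Let $p(x|z)\propto\exp[-f(x)-|x-z|^2/(2\rho^2)]$, and let $M(z)$ be its mean. With friction $\gamma$, inverse mass $u$ and independent standard Gaussian vectors $N^{(k)}$, the sampler is
$$\begin{aligned}
V^{(k+1)}&=(1-h\gamma)V^{(k)}-hu\big[\beta R(Z^{(k)})+\rho^{-2}(Z^{(k)}-X^{(k)})\big]+\sqrt{2\gamma hu}\,N^{(k)},\\
Z^{(k+1)}&=Z^{(k)}+hV^{(k+1)},\qquad X^{(k+1)}\sim p(\cdot\,|Z^{(k+1)}).
\end{aligned}\tag{1}$$
For quadratic $f$ this is exactly RED-KLwSGS. We write $\bar\Phi_h^k\mu$ for the law of $(X^{(k)},Z^{(k)},V^{(k)})$ when the initial law is $\mu$.

**Cost per iteration.** Each step uses one denoiser call and one draw from $p(\cdot|z)$. We assume this draw is exact for non-quadratic $f$ as well.

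### 3.2 Theoretical analysis

All laws below have finite second moments. Unless stated otherwise, Assumptions 3.1 and 3.2 hold, and we use the tuning of Nguyen and Nguyen: $\gamma=2$ and $u=1/L$.

**Assumption 3.1 (Residual).** There are $0<m_g\le M_g$ such that, for all $z,z'$,
$$\langle R(z)-R(z'),z-z'\rangle\ge\max\big\{m_g|z-z'|^2,\ M_g^{-1}|R(z)-R(z')|^2\big\}.$$

This holds when $R=\nabla g$ with $m_gI\preceq\nabla^2g\preceq M_gI$. It also holds, with $m_g=1-\ell$ and $M_g=2$, whenever $D$ is $\ell$-Lipschitz with $\ell<1$. The first inequality then follows from Cauchy–Schwarz, and the second from expanding $|D(z)-D(z')|^2\le|z-z'|^2$. The denoiser need not be homogeneous or differentiable, nor have a symmetric Jacobian.

**Assumption 3.2 (Likelihood).** The function $f:\mathbb R^d\to(-\infty,+\infty]$ is convex, and finite on a nonempty open set.

This includes Poisson likelihoods and convex constraints.

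#### 3.2.1 Convergence of the continuous-time process

Averaging the force in (1) over $X$ gives $b(z)=\beta R(z)+\rho^{-2}(z-M(z))$ and the diffusion
$$dZ_t=V_t\,dt,\qquad dV_t=-2V_t\,dt-u\,b(Z_t)\,dt+2\sqrt u\,dB_t.\tag{2}$$

**Theorem 3.3.** *The laws of any two solutions of (2) satisfy $\mathcal W_2(\nu_t,\tilde\nu_t)\le3e^{-t/(48\kappa)}\mathcal W_2(\nu_0,\tilde\nu_0)$. The diffusion has a unique stationary law.*

The proof is in Appendix B. Let $\Pi_\rho$ be the law of $(X,Z,V)$, where $(Z,V)$ is stationary and $X\sim p(\cdot|Z)$. If $R=\nabla g$, then $-b$ is the score of the $z$-marginal of $\pi_\rho$. Hence $\Pi_\rho=\pi_\rho\otimes\mathcal N(0,uI)$, the target of Nguyen and Nguyen. In general, $\Pi_\rho$ has no closed form and its $z$-marginal may depend on $u$.

#### 3.2.2 Discretization bias and algorithmic convergence

**Theorem 3.4.** *There is an absolute constant $C\ge1$ such that, for every $h\in(0,1/2]$, every $k\ge0$ and every law $\mu$ on $\mathbb R^{3d}$,*
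$$\mathcal W_2(\bar\Phi_h^k\mu,\Pi_\rho)\le Ce^{-hk/(48\kappa)}\,\mathcal W_2(\mu,\Pi_\rho)+Ch\sqrt{d/m}.$$

The proof is in Appendix C. Letting $k\to\infty$, or making each term at most $\delta/2$, gives the following.

**Corollary 3.5.** *Every stationary law $\Pi_{\rho h}$ of (1) satisfies $\mathcal W_2(\Pi_{\rho h},\Pi_\rho)\le Ch\sqrt{d/m}$. If $0<\varepsilon\le\sqrt d$ and $h=\varepsilon/(2C\sqrt d)$, then $\mathcal W_2(\bar\Phi_h^k\mu,\Pi_\rho)\le\delta$ for all*
$$k\ge96C\,\frac{\kappa\sqrt d}{\varepsilon}\,\ln\frac{2C\,\mathcal W_2(\mu,\Pi_\rho)}{\delta}.$$

### 3.3 Joint-RED-KLwSGS

The joint variant applies the velocity and position updates of (1) to the pair $(x,z)$, with the force
$$b_J(x,z)=\big(\nabla f(x)+\rho^{-2}(x-z),\ \beta R(z)+\rho^{-2}(z-x)\big).$$

**Theorem 3.6.** *Suppose also that $\nabla f$ is $L_f$-Lipschitz on $\mathbb R^d$. Set*
$$L_J=\max\{L_f,\beta M_g\}+2\rho^{-2},\qquad m_J=\frac{m}{2+m\rho^2},\qquad\gamma=2,\qquad u=1/L_J.$$
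*Then (2) with force $b_J$ has a unique stationary law, which is $\pi_\rho\otimes\mathcal N(0,uI_{2d})$ when $R=\nabla g$. Joint-RED-KLwSGS satisfies the bound of Theorem 3.4 for this law, with $(m,\kappa)$ replaced by $(m_J,L_J/m_J)$.*

The proof is at the end of Appendix C.

### 3.4 Rand-RED-KLwSGS: mean force at a random time

Section 4.1 shows that the fluctuation of $X$ limits the accuracy of (1). We therefore replace $X$ by $M(Z)$ in the force. We also evaluate the force at a random time, as do Shen and Lee (2019) and Bou-Rabee and Marsden (2022).

Call (2) with $b=0$ the *free dynamics*. Its transitions are explicit Gaussians. One iteration of Rand-RED-KLwSGS is:

1. Draw $\tau$ uniformly from $[0,h]$ and run the free dynamics for time $\tau$.
2. Set $V\leftarrow V-hu\,b(Z)$.
3. Run the free dynamics for time $h-\tau$.

When a sample is needed, draw $X\sim p(\cdot|Z)$.

**Cost per iteration.** Each step uses one denoiser call and one evaluation of $M$. For a Gaussian likelihood, $M$ requires the same linear solve as the draw in (1).

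**Theorem 3.7.** *For $h\in(0,1/16]$, the law $\mu_k$ of $(X,Z,V)$ after $k$ iterations satisfies*
$$\mathcal W_2(\mu_k,\Pi_\rho)\le5e^{-hk/(48\kappa)}\mathcal W_2(\mu_0,\Pi_\rho)+62\,h^{3/2}\sqrt{d/m}.$$
*Hence $\tilde O(\kappa d^{1/3}\varepsilon^{-2/3})$ iterations reach accuracy $\delta$ when $\varepsilon\le\sqrt d$.*

The proof is in Appendix D.

## 4 Lower Bounds

### 4.1 RED-KLwSGS under any constant tuning

Gradient noise raises the temperature of a kinetic sampler (Chen et al., 2014). In (1), this effect ties the bias to the relaxation rate.

**Theorem 4.1.** *Take a Gaussian likelihood with $d_0=\dim\ker A\ge1$, the prior $g(z)=m_g|z|^2/2$, and $\rho^{-2}\ge\beta M_g$. Let $h,\gamma,u,\Delta>0$ be arbitrary, let $\Pi_\rho=\pi_\rho\otimes\mathcal N(0,uI)$, and let $\varepsilon\le\sqrt{d_0}/48$. There is a law $\mu$ with $\mathcal W_2(\mu,\Pi_\rho)=\Delta$ such that, if $\mathcal W_2(\bar\Phi_h^k\mu,\Pi_\rho)\le\delta$ for all $k\ge k_0$, then*
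$$k_0\ge\frac{\kappa\sqrt{d_0}}{96\,\varepsilon}\,\ln\frac{\Delta}{5\delta}.$$

The proof is in Appendix E. The condition on $\rho$ describes tight coupling, the regime in which $\pi_\rho$ approximates $\pi$. For fourfold super-resolution, $d_0\ge15d/16$, so Corollary 3.5 is sharp up to an absolute constant once $\Delta\ge10\delta$. The choice $h\gamma=1$ gives RED-LwSGS, which obeys the same lower bound.

### 4.2 Arbitrary algorithms

Fix $f=0$, $\beta=\rho=1$ and $M_g=2$, so that $u=1/3$. An *$n$-call algorithm* evaluates $D$ at most $n$ times and has no other access to it. It may be randomized and adaptive, with unlimited computation. Its *error* is the $\mathcal W_2$ distance between its output law and the $z$-marginal of $\Pi_\rho$.

**Theorem 4.2.** *There are absolute constants $c,C>0$ with the following properties.*

*(a) Let $d\ge4$ and $n\ge1$. Suppose an $n$-call algorithm has error at most $\delta$ for every smooth $\frac12$-Lipschitz denoiser with $D(0)=0$. For this class $\kappa=6$. Then*
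$$n\ge c\min\big\{(d/\delta^2)^{1/6},\ d^{1/4}\big\}.$$

*(b) Let $n\ge2$ and $d\ge Cn^5$. Every $n$-call algorithm has error greater than $\sqrt{d/m}$ for some $(1-1/n)$-Lipschitz denoiser whose fixed point has norm at most $C\sqrt{\kappa d/m}$. For this class $m=1/n$ and $\kappa=3n$.*

The proof is in Appendix F. In part (a), an algorithm with few calls can match the mean of the target only by adding too much variance in a hidden subspace. It cannot remove that variance, because it cannot locate the subspace. Part (b) adapts a standard construction from optimization.

## 5 Conclusion

Under tight coupling, the worst-case complexity of RED-KLwSGS is of order $\kappa\sqrt d\,\varepsilon^{-1}\ln(\Delta/\delta)$. The upper bound needs only a contractive denoiser and a log-concave likelihood. For general contractive denoisers, linear dependence on $\kappa$ is optimal among all algorithms, up to logarithms. At fixed $\kappa$ and accuracy, the optimal exponent of $d$ lies in $[1/6,1/3]$, whereas it is zero for symmetric denoisers. We have not determined its exact value.

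# Appendix

## A Preliminaries

We write $\|Y\|=(\mathbb E|Y|^2)^{1/2}$. The letters $c,C$ denote positive absolute constants that may change from line to line. We use two standard facts.

**(F1)** If $\nu$ is $\alpha$-strongly log-concave, then $\operatorname{Cov}(\nu)\preceq\alpha^{-1}I$ and
$$\mathcal W_2^2(\mu,\nu)\le\alpha^{-2}\,\mathbb E_\mu|\nabla\ln(d\mu/d\nu)|^2.$$
These follow from the Poincaré, Talagrand and log-Sobolev inequalities (Bakry et al., 2014).

**(F2)** If $\phi$ is convex with $K$-Lipschitz gradient, then
$$|\nabla\phi(z)-\nabla\phi(z')|^2\le K\langle\nabla\phi(z)-\nabla\phi(z'),z-z'\rangle.$$

**Lemma A.1.** *For all $z,z'$, we have $\mathcal W_2(p(\cdot|z),p(\cdot|z'))\le|z-z'|$ and*
$$\langle b(z)-b(z'),z-z'\rangle\ge\max\{m|z-z'|^2,\ L^{-1}|b(z)-b(z')|^2\}.$$

*Proof.* The gradient in $x$ of $\ln[p(x|z')/p(x|z)]$ is $(z'-z)/\rho^2$, so (F1) gives the first claim.

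The map $\rho^{-2}(z-M(z))$ is the gradient of $-\ln\int e^{-f(x)-|x-z|^2/(2\rho^2)}dx$. Its Jacobian is $\rho^{-2}I-\rho^{-4}\operatorname{Cov}(p(\cdot|z))$, which lies between $0$ and $\rho^{-2}I$ by (F1). The second claim follows from (F2), Assumption 3.1 and
$$|a_1+a_2|^2\le(K_1+K_2)\big(|a_1|^2/K_1+|a_2|^2/K_2\big).\qquad\square\tag{3}$$

**Normalization.** Multiply positions and velocities by $\sqrt L$, and set $F(z)=L^{-1/2}b(z/\sqrt L)$. Then
$$\langle F(z)-F(z'),z-z'\rangle\ge\max\{\kappa^{-1}|z-z'|^2,\ |F(z)-F(z')|^2\}.\tag{4}$$
In particular, $F$ is 1-Lipschitz. By (4), $z\mapsto z-F(z)$ is a strict contraction, so $F$ has a unique zero $z_*$. The diffusion becomes
$$dz_t^\circ=v_t^\circ\,dt,\qquad dv_t^\circ=-2v_t^\circ\,dt-F(z_t^\circ)\,dt+2\,dB_t.\tag{5}$$
By Lemma A.1, undoing the scaling and adjoining $X\sim p(\cdot|Z)$ multiplies squared Wasserstein distances by at most $2/L$.

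We use the quadratic form $\mathcal E(a,w)=|a|^2+|a+w|^2$. It satisfies
$$\tfrac13(|a|^2+|w|^2)\le\mathcal E(a,w)\le3|a|^2+2|w|^2.\tag{6}$$

**Lemma A.2 (Comparison).** *Let $B$ be a Brownian motion for a filtration $(\mathcal F_t)$, and let $(z^\circ,v^\circ)$ solve (5). Let $\bar z,\bar v$ be adapted and square integrable, and let $J=(J^z,J^v)$ be a square-integrable martingale, possibly with jumps. Suppose*
$$d\hat z=\bar v\,dt+dJ^z,\qquad d\hat v=-2\bar v\,dt-F(\bar z)\,dt+2\,dB+dJ^v.$$
*Set $t_k=kh$ with $h\le1/2$, and define*
$$\eta=\bar z-\hat z,\qquad\alpha=\bar v-\hat v,\qquad\Lambda=F(\bar z)-F(z^\circ),\qquad E_k=\mathbb E\,\mathcal E(\hat z_{t_k}-z^\circ_{t_k},\hat v_{t_k}-v^\circ_{t_k}).$$
*Then*
$$E_{k+1}\le e^{-h/(24\kappa)}E_k+\int_{t_k}^{t_{k+1}}\Big(2\|\alpha\|^2+3\|\eta\|^2-\tfrac15\|\Lambda\|^2\Big)dt+\mathbb E\,\mathcal E(J_{t_{k+1}}-J_{t_k}).$$

*Proof.* Let $a=\hat z-z^\circ$, $w=\hat v-v^\circ$ and $P=\langle a+\eta,\Lambda\rangle$. By (4), $P\ge|\Lambda|^2$ and $P\ge|a+\eta|^2/\kappa$. The drifts of $a$ and $a+w$ are $w+\alpha$ and $-(w+\alpha)-\Lambda$. Apart from the quadratic variation of $J$, the drift of $\mathcal E(a,w)$ is therefore
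$$-2|w|^2-2\langle w,\alpha\rangle-2P+2\langle\eta-w,\Lambda\rangle.$$
Young's inequality gives
$$2|\langle w,\alpha\rangle|\le\tfrac12|w|^2+2|\alpha|^2,\qquad2|\langle w,\Lambda\rangle|\le|w|^2+P,\qquad2|\langle\eta,\Lambda\rangle|\le2|\eta|^2+\tfrac12P.$$
So the drift is at most $-\frac12|w|^2-\frac12P+2|\alpha|^2+2|\eta|^2$. Since $\kappa\ge1$,
$$\tfrac12P\ge\tfrac14|\Lambda|^2+\tfrac1{8\kappa}|a|^2-\tfrac14|\eta|^2.$$
By (6), the drift is at most
$$-\frac{\mathcal E(a,w)}{24\kappa}-\tfrac14|\Lambda|^2+2|\alpha|^2+3|\eta|^2.\tag{7}$$
Apply Itô's formula to $e^{-(t_{k+1}-t)/(24\kappa)}\mathcal E(a_t,w_t)$ and take expectations. The weight lies in $[4/5,1]$, and the quadratic variation contributes at most $\mathbb E\,\mathcal E(J_{t_{k+1}}-J_{t_k})$. $\square$

The coefficients of $|\alpha|^2$ and $|\eta|^2$ in (7) do not involve $\kappa$. This is what makes the final bounds linear in $\kappa$.

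## B Proof of Theorem 3.3

Take two solutions of (5) driven by the same Brownian motion. Then (7) holds with $\alpha=\eta=0$ and $J=0$, so $\mathcal E$ of their difference decays at least as fast as $e^{-t/(24\kappa)}$. With (6), this gives the stated bound.

For each $t>0$, the transition operator is a strict contraction in the complete Wasserstein metric induced by $\mathcal E^{1/2}$. These operators commute, so they share a unique fixed point. $\square$

We also need the stationary moments. Let $P^\circ=\langle z^\circ-z_*,F(z^\circ)\rangle$. Itô's formula for $\mathcal E(z^\circ-z_*,v^\circ)$ gives
$$0=4d-2\,\mathbb E\big[|v^\circ|^2+P^\circ+\langle v^\circ,F(z^\circ)\rangle\big]\le4d-\mathbb E\big[|v^\circ|^2+P^\circ\big].$$
By (4),
$$\|v^\circ\|^2+\|F(z^\circ)\|^2\le4d,\qquad\|z^\circ-z_*\|^2\le4\kappa d.\tag{8}$$

## C Proofs of Theorems 3.4 and 3.6

**Lemma C.1.** *Let $\xi$ be centered and 1-strongly log-concave, and let $N$ be an independent standard Gaussian vector. For $t\ge0$, the laws of $N+t\xi$ and $N$ are within $\mathcal W_2$ distance $t^2\sqrt d$.*

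*Proof.* Let $Y=N+t\xi$ and $\phi(y)=\mathbb E[\xi\,|\,Y=y]$. The log-density of $Y$ relative to the standard Gaussian has gradient $t\phi$. By (F1), $0\preceq\nabla\phi=t\operatorname{Cov}(\xi|Y)\preceq\frac{t}{1+t^2}I$. Since $\mathbb E\phi(Y)=0$,
$$\|\phi(Y)\|^2\le\|\phi(Y)-\phi(0)\|^2\le\frac{t^2\|Y\|^2}{(1+t^2)^2}\le t^2d.$$
Now apply (F1) to the standard Gaussian. $\square$

*Proof of Theorem 3.4.* Until Step 5, assume that $X^{(0)}\sim p(\cdot|Z^{(0)})$ given $(Z^{(0)},V^{(0)})$.

**Step 1: Coupling the noise.** In normalized variables, (1) reads
$$v_{k+1}=(1-2h)v_k-hF(z_k)+\zeta_k,\qquad z_{k+1}=z_k+hv_{k+1},\tag{9}$$
where
$$\zeta_k=2\sqrt h\Big(N^{(k)}+\frac{\sqrt h}2\,\xi_k\Big),\qquad\xi_k=\frac{X^{(k)}-M(Z^{(k)})}{\rho^2\sqrt L}.$$
Given $(z_j,v_j)_{j\le k}$, the vector $\xi_k$ is centered and $L\rho^2$-strongly log-concave, with $L\rho^2\ge1$.

We construct (9) together with $B$. First run $B$ on $[t_k,t_{k+1}]$. At time $t_{k+1}$, draw $\zeta_k$ from its conditional law given $2(B_{t_{k+1}}-B_{t_k})$, under an optimal coupling chosen measurably in $z_k$. Then $B$ is a Brownian motion for the resulting filtration. By Lemma C.1, the remainder $r_k=\zeta_k-2(B_{t_{k+1}}-B_{t_k})$ satisfies
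$$\mathbb E[r_k|\mathcal F_{t_k}]=0,\qquad\|r_k\|^2\le h^3d/4.$$

**Step 2: Moments of the chain.** Define
$$G_k=\mathbb E\,\mathcal E(z_k-hv_k-z_*,v_k),\quad S_k=\|v_k\|^2+\|F(z_k)\|^2,\quad P_k=\langle z_k-z_*,F(z_k)\rangle.$$
Using $z_{k+1}-hv_{k+1}=z_k$ and expanding the squares,
$$G_{k+1}-G_k=\mathbb E\big[-2h(1-h)|v_k|^2-2hP_k-2h(1-2h)\langle v_k,F(z_k)\rangle+h^2|F(z_k)|^2\big]+\|\zeta_k\|^2.$$
Since $h\le1/2$ and $|F(z_k)|^2\le P_k$, the right side is at most $-h\,\mathbb E[|v_k|^2+P_k]+5hd$. Moreover,
$$\mathcal E(z_k-hv_k-z_*,v_k)\le3|z_k-z_*|^2+2|v_k|^2\le3\kappa(|v_k|^2+P_k).$$
Therefore
$$G_{k+1}\le\Big(1-\frac h{6\kappa}\Big)G_k-\frac h2S_k+5hd.\tag{10}$$

**Step 3: Interpolation.** For $t=t_k+s$ with $0\le s\le h$, set
$$\begin{aligned}
\bar z_t&=z_k,&\bar v_t&=v_k+2(B_t-B_{t_k}),\\
\hat z_t&=z_k-(h-s)\bar v_t,\quad&\hat v_t&=\bar v_t-2(\hat z_t-\hat z_{t_k})-sF(z_k)+\mathbb E[r_k|\mathcal F_t].
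\end{aligned}$$
The pair $(\hat z,\hat v)$ equals $(z_k-hv_k,v_k)$ at $s=0$ and $(z_{k+1}-hv_{k+1},v_{k+1})$ at $s=h$, so the pieces join. It has the form required by Lemma A.2, with
$$dJ^z=-2(h-s)\,dB,\qquad dJ^v=4(h-s)\,dB+d\,\mathbb E[r_k|\mathcal F_t].$$
The displacements are
$$\eta=(h-s)\bar v_t,\qquad\alpha=s\big(2v_k+F(z_k)\big)-4(h-s)(B_t-B_{t_k})-\mathbb E[r_k|\mathcal F_t].$$
Thus $\|\eta\|^2+\|\alpha\|^2\le Ch^2(S_k+d)$ and $\mathbb E\,\mathcal E(J_{t_{k+1}}-J_{t_k})\le Ch^3d$. Lemma A.2 gives, for an absolute constant $C_1\ge1$,
$$E_{k+1}\le e^{-h/(24\kappa)}E_k+C_1h^3(S_k+d).\tag{11}$$

**Step 4: Combining the recursions.** Add $2C_1h^2$ times (10) to (11). The terms in $S_k$ cancel, so $H_k=E_k+2C_1h^2G_k$ satisfies
$$H_{k+1}\le e^{-h/(24\kappa)}H_k+Ch^3d,\qquad\text{hence}\qquad H_k\le e^{-hk/(24\kappa)}H_0+C\kappa h^2d.$$
Let $\omega_k$ be the $\mathcal W_2$ distance from the law of $(z_k,v_k)$ to the stationary law of (5). Take $(z^\circ,v^\circ)$ stationary and optimally coupled to $(z_0,v_0)$. By (6) and (8), $\omega_k^2\le CH_k$ and $H_0\le C\omega_0^2+C\kappa h^2d$. Therefore
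$$\omega_k\le Ce^{-hk/(48\kappa)}\omega_0+Ch\sqrt{\kappa d}.\tag{12}$$

**Step 5: Arbitrary initial laws.** For fixed $N^{(0)}$, the map $(X^{(0)},Z^{(0)},V^{(0)})\mapsto(Z^{(1)},V^{(1)})$ is $C$-Lipschitz, because $uL=1$. Compare the chain started from $\mu$ with the chain started from $\Pi_\rho$, to which (12) applies with $\omega_0=0$. This gives
$$\omega_1\le C\sqrt L\,\mathcal W_2(\mu,\Pi_\rho)+Ch\sqrt{\kappa d}.$$
From time 1 onward, $X^{(k)}$ is an exact conditional draw. Apply (12) from time 1, undo the scaling and adjoin $X$. Since $\kappa/L=1/m$, the theorem follows for $k\ge1$. The case $k=0$ is trivial. $\square$

*Proof of Theorem 3.6.* The force $b_J$ is the sum of $(\nabla f(x),\beta R(z))$ and the gradient of $|x-z|^2/(2\rho^2)$. These satisfy the inequality in (F2) with constants $\max\{L_f,\beta M_g\}$ and $2\rho^{-2}$. By (3), $b_J$ satisfies it with constant $L_J$.

For an increment $(a_1,a_2)$ of $(x,z)$, the inner product with the increment of $b_J$ is at least $m|a_2|^2+\rho^{-2}|a_1-a_2|^2$. The smaller eigenvalue of this $2\times2$ form is at least its determinant divided by its trace, which is $m_J$.

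So (4) holds after normalization, with condition number $L_J/m_J$. The algorithm is (9) in dimension $2d$ with $r_k=0$. Appendix B and Steps 2–4 apply unchanged. When $R=\nabla g$ we have $b_J=-\nabla\ln\pi_\rho$, which identifies the stationary law. $\square$

## D Proof of Theorem 3.7

We work in normalized variables, with $(z^\circ,v^\circ)$ stationary.

**Step 1: Interpolation.** Let $(\bar z_t,v_t^{\rm free})$ be the free dynamics started from $(z_k,v_k)$ at time $t_k$. Put $\varphi(t)=(1-e^{-2t})/2$. By linearity,
$$(z_{k+1},v_{k+1})=(\bar z,v^{\rm free})_{t_{k+1}}-h\,(\varphi,\varphi')(h-\tau)\,F(\bar z_{t_k+\tau}).$$
For $t\in[t_k,t_{k+1})$, define
$$(\hat z_t,\hat v_t)=(\bar z_t,v_t^{\rm free})-\int_{t_k}^t(\varphi,\varphi')(t-s)\,F(\bar z_s)\,ds.$$
Its left limit at $t_{k+1}$ is the average of $(z_{k+1},v_{k+1})$ over $\tau$. Reveal $\tau$ at time $t_{k+1}$, and let the process jump to $(z_{k+1},v_{k+1})$. These jumps form a martingale $J$, so Lemma A.2 applies with $\alpha=0$.

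**Step 2: The displacement.** Write $I_k=\int_{t_k}^{t_{k+1}}\|\Lambda\|^2dt$. Since $\int_0^h\varphi\le h^2/2$, Young's convolution inequality and (8) give
$$3\int_{t_k}^{t_{k+1}}\|\eta\|^2dt\le\tfrac34h^4\int_{t_k}^{t_{k+1}}\|F(\bar z)\|^2dt\le\tfrac32h^4I_k+6h^5d.$$

**Step 3: The jump.** A variance is at most the second moment about any point independent of $\tau$. With $t=t_k+\tau$ and $\varphi,\varphi'$ evaluated at $h-\tau$,
$$(\varphi,\varphi')F(\bar z_t)-\big(0,F(z^\circ_{t_k})\big)=(\varphi,\varphi')\Lambda_t+(\varphi,-2\varphi)F(z_t^\circ)+\big(0,F(z_t^\circ)-F(z_{t_k}^\circ)\big).$$
The values of $\mathcal E$ on the three terms are at most $|\Lambda_t|^2$, $2h^2|F(z_t^\circ)|^2$ and $|z_t^\circ-z_{t_k}^\circ|^2$. The last has mean at most $h^2\|v^\circ\|^2$. By (8),
$$\mathbb E\,\mathcal E(J_{t_{k+1}}-J_{t_k})\le3hI_k+24h^4d.$$

**Step 4: Conclusion.** For $h\le1/16$ we have $3h+\frac32h^4\le\frac15$, so Lemma A.2 absorbs the terms in $I_k$. Hence
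$$E_{k+1}\le e^{-h/(24\kappa)}E_k+25h^4d,\qquad E_k\le e^{-hk/(24\kappa)}E_0+625\kappa h^3d.$$
Choose an optimal initial coupling, use (6), undo the scaling and adjoin $X$. This gives
$$\mathcal W_2^2(\mu_k,\Pi_\rho)\le18e^{-hk/(24\kappa)}\mathcal W_2^2(\mu_0,\Pi_\rho)+3750\,h^3d/m.\qquad\square$$

## E Proof of Theorem 4.1

Let $\mu$ be the translate of $\Pi_\rho$ by $(w,w,0)$, where $w\in\ker A$ and $|w|=\Delta/\sqrt2$. Set
$$a=h\gamma,\qquad q=h^2um,\qquad\theta=q/a,\qquad\kappa_0=\frac1{m\rho^2}\ge\max\{1,\kappa/2\}.$$
On $\ker A$, the vector $X^{(k)}-Z^{(k)}$ is fresh Gaussian noise of variance $\rho^2$. Each of the $d_0$ orthonormal coordinates of $Z$ in $\ker A$ therefore satisfies
$$z_{k+1}=(2-a-q)z_k-(1-a)z_{k-1}+\sigma n_k,\qquad\sigma^2=\frac{2aq}m\Big(1+\frac{\kappa_0\theta}2\Big).$$
Here $z_{-1}=z_0-hv_0$, and the $n_k$ are independent standard Gaussians.

**Step 1: Small bias forces small $\theta$.** By hypothesis the variances stay bounded. So both roots $x_1,x_2$ of $x^2-(2-a-q)x+1-a$ lie in the open unit disc. The Yule–Walker equations give the limiting variance
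$$\frac{(2-a)\sigma^2}{aq(4-2a-q)}\ge\frac1m\Big(1+\frac{\kappa_0\theta}2\Big).$$
The target variance is $1/m$. Comparing root second moments on $\ker A$ gives $\sqrt{1+\kappa_0\theta/2}\le1+\varepsilon/\sqrt{d_0}$. Hence
$$\theta\le\frac{6\varepsilon}{\kappa_0\sqrt{d_0}}\le\frac18.\tag{13}$$

**Step 2: Small $\theta$ forces slow relaxation.** The mean of $Z^{(k)}$ on $\ker A$ is $s_kw$, where $s_k$ solves the noiseless recursion with $s_{-1}=s_0=1$. By hypothesis, $|s_k|\le\sqrt2\,\delta/\Delta$ for $k\ge k_0$. The numbers $1-x_1$ and $1-x_2$ have sum $a+q$ and product $q$.

*Case 1: nonreal roots.* Then $(a+q)^2<4q$, so $a<4\theta$. The identity
$$s_{2k_0}-(x_1^{k_0}+x_2^{k_0})s_{k_0}+(1-a)^{k_0}=0$$
gives $(1-4\theta)^{k_0}\le3\sqrt2\,\delta/\Delta$.

*Case 2: real roots $x_1\ge x_2$.* Then $1-x_1\le2q/(a+q)\le2\theta$.

- If $x_2\ge0$, then $s_k-x_1s_{k-1}=x_2^k(1-x_1)\ge0$, so $s_{k_0}\ge x_1^{k_0}$.
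- If $x_2<0$, then $s_{k_0+1}-x_2s_{k_0}=x_1^{k_0+1}(1-x_2)$, so $\max\{|s_{k_0}|,|s_{k_0+1}|\}\ge\frac34x_1^{k_0}$.

In every case, $e^{-8\theta k_0}\le(1-4\theta)^{k_0}\le5\delta/\Delta$. Combining this with (13) and $\kappa_0\ge\kappa/2$ proves the theorem. $\square$

## F Proof of Theorem 4.2

In this appendix $M(z)=z$ and $b(z)=z-D(z)$.

### F.1 Dependence on the dimension

Bumps with random signs go back to Bakhvalov (1959). We combine them with a hidden rotation and two moment tests.

**Step 1: The denoisers.** Let $p=\lfloor d/4\rfloor$ and $N=C_0n$, where the integer $C_0$ is chosen in Step 5. Write $z=(x,w)$ with $x\in(\mathbb R^2)^p$ and $w\in\mathbb R^{2p}$. The denoiser ignores any remaining coordinates and returns zero in them.

Fix a smooth, nonnegative, nonzero, $\frac12$-Lipschitz function $\phi$ supported in $(0,1)^2$. For $j\in\{0,\dots,N-1\}^2$, let $\phi_j(\cdot)=N^{-1}\phi(N\cdot{}-j)$. Draw independent uniform signs $s_{ij}$ and an independent Haar orthogonal matrix $O$ on $\mathbb R^{2p}$. Define
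$$\psi_i(x)=\sum_js_{ij}\phi_j(x_i)\quad(i\le p),\qquad\psi_i=0\quad(p<i\le2p),\qquad D(x,w)=(0,O\psi(x)).$$
The bumps have disjoint supports, and different $\psi_i$ use different blocks of $x$. So $D$ is smooth and $\frac12$-Lipschitz, with $D(0)=0$. Expectations below include $(s,O)$.

**Step 2: The target.** In stationarity, the scalar coordinates of $x_t$ are independent centered Gaussian processes of unit variance. Let $K$ solve
$$K''+2K'+K/3=0,\qquad K(0)=0,\qquad K'(0)=1/3.$$
The explicit solution satisfies $0<K\le1$ on $(0,\infty)$ and $\int_0^\infty K=1$. Each coordinate of $x_t$ has correlation $1-\int_0^tK$ at lag $t$. Its increment over time $t$ therefore has variance at least $c\min\{t^2,1\}$.

Solving the linear equation for $w$ shows that, under the target,
$$Y:=O^\top w_0=\xi+\bar\psi,\qquad\bar\psi=\int_0^\infty K(t)\psi(x_{-t})\,dt,$$
where $\xi$ is standard Gaussian and independent of $(x,s,O)$.

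Let $a_j=\mathbb E\phi_j(x_i)$, so that $cN^{-3}\le a_j\le CN^{-3}$. The mean $e=\mathbb E[Y|s,O]$ has coordinates $e_i=\sum_js_{ij}a_j$ for $i\le p$. Therefore
$$cpN^{-4}\le\|e\|^2\le p.\tag{14}$$

Two points in the support of one bump are within distance $2/N$. For a two-dimensional block at time lag $r$, this event has probability at most $\min\{1,C/(N^2\min\{r^2,1\})\}$. Averaging over the signs first, and using $K\le1$ and $\int K=1$,
$$\|\bar\psi\|^2\le\frac p{N^2}\Big(\int_{\mathbb R}\min\Big\{1,\frac C{N^2r^2}\Big\}dr+\frac C{N^2}\Big)\le\frac{Cp}{N^3}.\tag{15}$$
Also $\|Y\|\le2\sqrt p$, because $|\psi_i|\le1$.

If $\delta>\|e\|/2$, then (14) gives $\delta\ge c\sqrt p/n^2\ge c\sqrt p/n^3$, and the claim holds. Assume from now on that $\delta\le\|e\|/2$.

**Step 3: What the algorithm knows.** At each query, also reveal for every $i\le p$ the sign of the grid square containing $x_i$, if there is one. These signs determine $\psi(x)$, and the oracle reveals its image under $O$.

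Let $\mathcal G$ be generated by this enlarged transcript and the algorithm's randomness. Let $H\subset\mathbb R^p\times\{0\}$ be the span of the queried values of $\psi$, with dimension $n'\le\min\{n,p\}$. By induction on the queries, the following hold given $\mathcal G$:

- the unrevealed signs are independent, uniform, and independent of $O$;
- $O$ is uniform among the orthogonal maps with the observed restriction to $H$.

Let $\hat w$ be the $w$-part of the output, and set $\hat Y=O^\top\hat w$. Then $\hat Y=U+U'$, where $U\in H$ is $\mathcal G$-measurable. Given $\mathcal G$ and all the signs, $U'$ is uniform on a sphere in $H^\perp$ of $\mathcal G$-measurable radius.

Let $e^0=\mathbb E[e|\mathcal G]$. Each nonzero coordinate of $e^0$ is a sum of at most $n$ martingale increments of size at most $CN^{-3}$. Hence
$$\|e^0\|^2\le CpnN^{-6}.\tag{16}$$

**Step 4: Matching the mean forces $U$ to be large.** For each instance, $|\mathbb E[\hat Y|s,O]-e|\le\delta$. Therefore
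$$\tfrac12\|e\|^2\le\|e\|^2-\delta\|e\|\le\mathbb E\langle\hat Y,e\rangle=\mathbb E\langle U,e^0\rangle\le\|U\|\,\|e^0\|.$$
By (14) and (16),
$$\|U\|^2\ge\frac{cp}{nN^2}.\tag{17}$$

**Step 5: Matching the second moment forces $U$ to be small.** Let $T(y)=\sum_{i\le p}y_i^2-\sum_{i>p}y_i^2$. Then $\mathbb ET(Y)=\|\bar\psi\|^2$ and $|T(\hat y)-T(y)|\le|\hat y-y|\,|\hat y+y|$. Coupling $\hat Y$ and $Y$ optimally for each instance gives $\|\hat Y\|\le3\sqrt p$ and
$$\mathbb ET(\hat Y)\le\|\bar\psi\|^2+5\delta\sqrt p.$$
The matrix of $T$ is the identity on $H$ and has trace $-n'$ on $H^\perp$. Thus
$$\mathbb ET(\hat Y)=\mathbb E\Big[|U|^2-\frac{n'}{2p-n'}|U'|^2\Big]\ge\|U\|^2-9n.$$
Together with (15) and (17), this yields
$$\frac{cp}{nN^2}\le\frac{Cp}{N^3}+5\delta\sqrt p+9n,$$
where $c$ and $C$ do not depend on $C_0$. Choose $C_0\ge2C/c$. Then $c'p/n^3\le5\delta\sqrt p+9n$ for an absolute constant $c'>0$. So $n^3\ge c'\sqrt p/(10\delta)$ or $n^4\ge c'p/18$, which proves (a). $\square$

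### F.2 Dependence on the condition number

We use a contractive shift, as in Park and Ryu (2022), hidden by a random frame, as in Woodworth and Srebro (2016).

Let $o_1,\dots,o_{n+1}$ be a uniformly random orthonormal family. Let $\mathsf P$ be the projection onto the centered ball of radius $\sqrt{n+1}$. With $\ell=1-1/n$ and $\theta=1/(8n)$, define the $\ell$-Lipschitz map
$$D_0(z)=o_1+\ell\sum_{j=1}^n\big(\langle o_j,\mathsf Pz\rangle-\theta\big)_+\,o_{j+1}.$$
Its fixed point is $z_*=\sum_jt_jo_j$, where $t_1=1$ and $t_{j+1}=\ell(t_j-\theta)$. Indeed, $1\ge t_j\ge\ell^n-n\theta\ge1/8>\theta$ for all $j\le n+1$.

Consider a reference run in which query $q_i$ is answered using only the terms $j<i$ of the sum. Call its output $q_{n+1}$. Then $q_i$ depends only on $o_1,\dots,o_{i-1}$ and the algorithm's randomness. By Chebyshev's inequality,
$$\mathbb P\big(\langle o_j,\mathsf Pq_i\rangle>\theta\big)\le\frac{n+1}{\theta^2(d-n)}\qquad(1\le i\le j\le n+1).$$
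For $d\ge Cn^5$, with probability at least $1/2$ none of these events occurs. The true and reference runs then coincide, and
$$|q_{n+1}-z_*|\ge|\mathsf Pq_{n+1}-z_*|\ge t_{n+1}-\theta\ge1/16.$$
So for some frame, the root mean square distance from the output to $z_*$ is at least $1/23$.

Now rescale to $D(z)=\lambda D_0(z/\lambda)$ with $\lambda=70\sqrt{d/m}$. The fixed point has norm at most $\lambda\sqrt{n+1}\le70\sqrt{\kappa d/m}$. For some frame, the output is at root mean square distance more than $3\sqrt{d/m}$ from it. By (8), the target is at root mean square distance at most $2\sqrt{d/m}$ from it. The triangle inequality proves (b). $\square$
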